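# Geometry-Independent Error Bounds for the Fields and Resonances of the Quasi-static Darwin Model

Claude

*Autonomous unpublished manuscript*

**This study compares the Darwin model with full Maxwell's equations for a linear passive device of radius $a$ in free space. At complex frequencies $s$ with $\mathrm{Re}\,s>0$, the field error in the device is of second order in the electrical size, multiplied by $|s|/\mathrm{Re}\,s$. The constant is explicit and independent of the shapes and conductivities of the conductors. For lossless devices with Lipschitz perfect conductors, the $i$th scattering resonance is compared with the $i$th Darwin resonance below an absolute threshold of electrical size, with no assumption on their spacing. Without dielectric or magnetic materials, their squared wavelengths differ by an amount between $0$ and $(4a)^2$, up to a remainder that vanishes at low frequencies. We also prove that every Coulomb-type gauge whose weight is not proportional to the permittivity in the device is unstable for some lossless lumped load.**

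***Index Terms*—Darwin model, modeling error, scattering resonance, gauge condition, and augmented system.**

## I. Introduction

THE Darwin model [1]–[4] retains resistive, inductive, and capacitive effects and discards radiation. It is commonly trusted whenever the device is small compared with the wavelength. Hiruma, Mifune, and Matsuo [1] wrote its matrix as the Maxwell matrix plus a small permittivity term and showed that the system is nearly singular. A small change in a nearly singular system need not have a small effect, so this rule requires proof. For the eddy current model, the error is known to depend on geometric features such as narrow gaps [5]. The Darwin model is intended for devices with narrow gaps and many turns, and a useful justification must therefore be uniform in the geometry.

Degond and Raviart [6] and Raviart and Sonnendrücker [7] established the asymptotic order of the model for prescribed charges and currents. The closest work with conductors is that of Kalinin and Tyukhtina [8], who proved well-posedness and error estimates for an initial-boundary value problem in inhomogeneous conducting media. Larsson [9] pointed out that the model can resonate, and its limits were examined numerically in [10]. Quasi-static approximations of scattering resonances are available for dielectric and plasmonic particles of a fixed shape [11], [12]. We know of no earlier comparison of Darwin and Maxwell resonances that is uniform over conductor shapes.

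First, we prove a counting lemma for weakly radiating systems that requires no spectral gap. It combines the operator Rouché theorem [13] with a classical weak-type inequality. We then reduce both field models exactly to augmented systems on a ball. The auxiliary variables come from the first section of Chu's equivalent circuit for the exterior of a sphere [14].

This gives four results.

- Theorem 1 bounds the field error for arbitrary linear passive devices.
- Theorem 2, the main result, locates every sufficiently low scattering resonance of a lossless device with Lipschitz conductors in terms of the Darwin resonances.
- Theorem 3 shows that other Coulomb-type gauges admit growing solutions with suitable lossless loads. That such gauges fail a port-Hamiltonian compatibility condition was observed in [15].
- Theorem 4 gives the sharp order $(N\omega)^{3/4}$ for the number of resonances below a small normalized frequency $\omega$, for Lipschitz perfect conductors in vacuum on a grid of about $N$ cells.

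## II. Formulation

We choose units in which $a=\varepsilon_0=\mu_0=1$. The device lies in the unit ball $\Omega$ with boundary $\Gamma$, and $|s|$ is its electrical size. The imaginary unit is $j$, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)^3$.

The permittivity $\varepsilon$ and reluctivity $\nu$ are bounded measurable real functions with positive lower bounds, equal to $1$ outside $\Omega$. Perfect conductors occupy an open set $D$, possibly empty, with $\overline D\subset\Omega$. All other induced currents are written as $Y(s)\boldsymbol E$, where $Y(s)$ is bounded on $L^2(\Omega)^3$ and *passive*:

$$\mathrm{Re}\,(Y(s)\boldsymbol E,\boldsymbol E)\ge0\qquad(\mathrm{Re}\,s>0).$$

This covers any bounded conductivity $Y=\sigma\ge0$, as well as prescribed current patterns connected to passive lumped circuits. The source is $\boldsymbol J\in L^2(\Omega)^3$.

With the potentials $\boldsymbol A$ and $\varphi$, put $\psi=\varphi/s$ and $\boldsymbol u=\boldsymbol A+\nabla\psi$, where $s\neq0$. Then $\boldsymbol E=-s\boldsymbol u$, $\boldsymbol E_L=-s\nabla\psi$, and $\boldsymbol B=\nabla\times\boldsymbol u$. Maxwell's equations and the Darwin model read

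$$\nabla\times\nu\nabla\times\boldsymbol u+s^2\varepsilon\boldsymbol u+sY\boldsymbol u=\boldsymbol J,\tag{1}$$

$$\nabla\times\nu\nabla\times\boldsymbol u+s^2\varepsilon\nabla\psi+sY\boldsymbol u=\boldsymbol J,\qquad\nabla\cdot(\varepsilon\boldsymbol A)=0.\tag{2}$$

In both models, $\boldsymbol u\in H_{\rm loc}(\mathrm{curl})$ vanishes in $D$, and Ampère's law is tested with compactly supported fields that vanish in $D$. The gauge condition holds in all of $\mathbb R^3$, as it does at finite conductivity. In (2), $\psi\in H^1_{\rm loc}$, and $\boldsymbol u$ and $\psi$ tend to zero at infinity. In (1), the field is outgoing: its exterior expansion contains only the modified spherical Bessel functions $k_\ell(sr)$.

A *resonance* is a value $s\ne0$ admitting a nonzero solution with $\boldsymbol J=0$. We call the device *lossless* if

- $D$ is a finite union of Lipschitz domains with disjoint closures, and
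- $Y(s)=sC$, where $C$ is bounded, real, symmetric, and positive semidefinite.

The case $C=0$ is ordinary scattering by perfect conductors.

## III. Methodology

### A. Weakly Radiating Systems

Let $T$ be a compact, positive, injective operator on an infinite-dimensional Hilbert space $H$. Let $e_i$ be an orthonormal eigenbasis with eigenvalues $\tilde\omega_i^{-2}$, where $0<\tilde\omega_1\le\tilde\omega_2\le\cdots$. We consider

$$F(s)=I+s^2T+R(s),\qquad|s|<1/2,\tag{3}$$

with $R$ holomorphic. A *characteristic value* is a point at which $F$ is not invertible. We assume that these values and their multiplicities are symmetric under complex conjugation.

We also assume that there is a constant $\eta$ with the following property. For every $0<r<1/4$, there is an operator $X_r:H\to\ell^2$ such that $R(s)=X_r^*\Theta_r(s)X_r$ with $\|\Theta_r(s)\|\le1$ for $|s|\le2r$, and

$$\|X_r\|^2\le\eta r,\qquad\sum_{\tilde\omega_i\le4r}\|X_re_i\|^2\le\eta r^3.\tag{4}$$

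The second inequality limits the combined radiation of all low modes, however many there are.

We use the following consequence of the operator Rouché theorem [13]. Suppose that a continuous family of operator functions is holomorphic and Fredholm near a closed disc and invertible on its boundary. Then the number of characteristic values in the disc, counted with algebraic multiplicity, is finite and constant along the family.

### B. Estimation of the Resolvent

The eigenvalues may be too dense for a contour to keep a useful distance from them. The next lemma still provides a contour. It is a matrix form of the Boole–Kolmogorov inequality; related operator versions appear in [16].

**Lemma 1.** *Let $G(\zeta)=\sum_iv_iv_i^*/(x_i-\zeta)$ be a finite sum with real $x_i$. Consider the real $x$ for which $\|G(\zeta)\|>1/2$ at some nonreal $\zeta$ with $|\mathrm{Re}\,\zeta-x|\le|\mathrm{Im}\,\zeta|$. They form a set of measure at most $c_2\sum_i\|v_i\|^2$, where $c_2$ is absolute.*

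*Proof.* We work on the span of the $v_i$. Since $G(\bar\zeta)=G(\zeta)^*$, it suffices to treat $\mathrm{Im}\,\zeta>0$. There $\mathrm{Im}\,G\ge0$, and

$$(I-2jG)^*(I-2jG)=I+4\,\mathrm{Im}\,G+4G^*G\ge I+4G^*G.$$

Thus $L=\log|\det(I-2jG)|$ is harmonic and $L\ge\frac12\log(1+4\|G\|^2)\ge0$. Moreover, $yL(jy)\to2\sum\|v_i\|^2$ as $y\to\infty$. By the Herglotz representation, $L$ is the Poisson integral of a positive measure of mass $2\pi\sum\|v_i\|^2$.

The nontangential maximal function of such an integral exceeds $t$ on a set of measure at most an absolute constant times the mass divided by $t$ [17, Ch. I]. Take $t=\frac12\log2$. ∎

### C. Counting of Characteristic Values

**Lemma 2.** *There are constants $0<c_0<1/8$ and $c_1$, depending only on $\eta$, with the following properties. The characteristic values with $|s|\le2c_0$ are nonreal and satisfy $|\mathrm{Re}\,s|\le c_1|s|^4$. Number those with $\mathrm{Im}\,s>0$ as $s_1,s_2,\dots$ by increasing modulus, with multiplicity.*

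*Suppose that $\tilde\omega_i\le c_0$, or that $s_i$ exists and $|s_i|\le c_0$. Then $s_i$ exists, $|s_i|/\tilde\omega_i\in[1/2,2]$, and*

$$\big||s_i|^{-2}-\tilde\omega_i^{-2}\big|\le c_1|s_i|.\tag{5}$$

*Proof.* Throughout, $c_0$ is small in terms of $\eta$. Let $r\le2c_0$, $|s|\le2r$, and $\zeta=-s^2$. Since $\|R(s)\|\le\eta r<1$, the operators $F_\theta=I+s^2T+\theta R$, $0\le\theta\le1$, are Fredholm, and they are invertible at $s=0$.

If $\zeta$ is none of the $\tilde\omega_i^2$, split $X_r(I-\zeta T)^{-1}X_r^*=G(\zeta)+G_1(\zeta)$, where

$$G(\zeta)=\sum_{\tilde\omega_i\le4r}\frac{v_iv_i^*}{\tilde\omega_i^2-\zeta},\qquad v_i=\tilde\omega_iX_re_i.$$

By (4), $\sum\|v_i\|^2\le16\eta r^5$ and $\|G_1\|\le4\eta r/3\le1/4$. Recall that $I+PQ$ is invertible whenever $I+QP$ is. Hence

$$\|G(\zeta)\|\le1/2\quad\Longrightarrow\quad\text{every }F_\theta(s)\text{ is invertible}.\tag{6}$$

Let $s$ be a characteristic value and take $r=|s|$. By (6), $\zeta$ lies within $32\eta r^5$ of some $\tilde\omega_i^2$. Since $|\zeta|=r^2$, we obtain $\mathrm{Re}\,\zeta>0$ and $|\mathrm{Im}\,\zeta|\le32\eta r^5$. Thus $|\mathrm{Im}\,s|\ge r/\sqrt2$ and $|\mathrm{Re}\,s|\le23\eta r^4$.

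Next, let $r\le c_0$. By Lemma 1, we can choose $x$ outside the exceptional set, different from all $\tilde\omega_i^2$, with

$$r^2<x\le r^2+(16\eta c_2+1)r^5\le4r^2.\tag{7}$$

On the right half of the circle $|\zeta|=x$, we have $|\mathrm{Re}\,\zeta-x|\le|\mathrm{Im}\,\zeta|$. Hence $\|G\|\le1/2$ there, including at $\zeta=x$ by continuity. On the left half, $|\tilde\omega_i^2-\zeta|\ge r^2$, so $\|G\|\le16\eta r^3\le1/2$.

By (6) and the Rouché theorem, $F_0$ and $F_1$ have equally many characteristic values in $|s|^2<x$. Those of $F_0$ are $\pm j\tilde\omega_i$, and therefore

$$\#\{i:|s_i|^2<x\}=\#\{i:\tilde\omega_i^2<x\}.$$

Apply this with $r=\min(|s_i|,\tilde\omega_i)$, where $|s_i|=\infty$ if $s_i$ does not exist. One count is at least $i$, so both are. Thus $s_i$ exists, and $|s_i|^2$ and $\tilde\omega_i^2$ both lie in $[r^2,x)$. The remaining claims follow from (7). ∎

## IV. Application to Darwin Model

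### A. Augmented Systems in Free Space

Let $S_n$ be real orthonormal spherical harmonics of degree $\ell=\ell(n)\ge1$. There are $2\ell+1$ of each degree. Put

$$\kappa=\sqrt{\ell(\ell+1)},\qquad\boldsymbol\Psi_n=\kappa^{-1}\nabla_\Gamma S_n,\qquad\boldsymbol\Phi_n=\boldsymbol e_r\times\boldsymbol\Psi_n.$$

Expand the tangential trace of $\boldsymbol u$ as $\sum_n(t_n\boldsymbol\Phi_n+z_n\boldsymbol\Psi_n)$. The trace theorem [18, Ch. 5] bounds $\sum_n(\ell|t_n|^2+|z_n|^2/\ell)$ by a constant times $\|\boldsymbol u\|^2_{H(\mathrm{curl};\Omega)}$.

The ratios $\rho_\ell=k_{\ell-1}(s)/k_\ell(s)$ obey the recurrence of Chu's ladder,

$$\rho_0=1,\qquad\rho_\ell=\frac{s}{2\ell-1+s\rho_{\ell-1}}.\tag{8}$$

For $\ell\ge1$, they have no poles in the following regions, and

$$\mathrm{Re}\,\rho_\ell\ge0,\qquad|\rho_\ell|\le\min(1,|s|)\qquad(\mathrm{Re}\,s\ge0),\tag{9}$$

$$|\rho_\ell|\le\frac{2|s|}{2\ell-1},\qquad|\rho_{\ell-1}|\le\frac2\ell\qquad(|s|\le1/2).\tag{10}$$

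Indeed, (10) follows from (8) by induction. For $\mathrm{Re}\,s\ge0$ and $s\ne0$, the identity $1/\rho_\ell=\rho_{\ell-1}+(2\ell-1)/s$ gives $\mathrm{Re}\,\rho_\ell>0$. On the imaginary axis, $|\rho_\ell|\le1$, because the modulus of a Hankel function increases with its order by Nicholson's formula [19, (10.9.30)]. Since $\rho_\ell\to1$ at infinity, the maximum principle extends this bound to the half-plane. Finally, for $|s|\le1$ in that half-plane, the denominator in (8) has modulus at least $1$.

We add one auxiliary variable $m_n$ for each harmonic and set $q_n=z_n-m_n$. Let $\mathcal V$ consist of the pairs $U=(\boldsymbol u,m)$ with $\boldsymbol u\in H(\mathrm{curl};\Omega)$ and $\sum\ell|m_n|^2<\infty$. Let $\mathcal V_D$ be the subspace with $\boldsymbol u=0$ in $D$. We define sesquilinear forms by their diagonal values:

$$K(U)=\int_\Omega\nu|\nabla\times\boldsymbol u|^2+\sum_n\big(\ell|t_n|^2+(2\ell-1)|m_n|^2\big),$$

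$$M(U)=\int_\Omega\varepsilon|\boldsymbol u|^2+\sum_n\Big(\frac{|t_n|^2}{2\ell-1}+\frac{|q_n|^2}{\ell}\Big),$$

$$R_s(U)=\sum_ns\rho_{\ell-1}\Big(|m_n|^2-\frac{s\rho_\ell}{2\ell-1}|t_n|^2\Big).\tag{11}$$

By the trace theorem, $K+M$ makes $\mathcal V$ a Hilbert space. The kernel of $K$ is $\{(\nabla\chi,0):\chi\in H^1(\Omega)\}$. Let $\Pi$ be the $M$-orthogonal projection onto this kernel, and put

$$M_L(U)=M(\Pi U),\qquad M_T=M-M_L.$$

**Lemma 3.** *Let $s\ne0$, with $\mathrm{Re}\,s\ge0$ or $|s|<1/2$ in the case of (1). The solutions of (1) and (2) correspond bijectively, with the same field in $\Omega$, to the solutions $U\in\mathcal V_D$ of*

$$(K+s^2M+R_s)(U,V)+s(Y\boldsymbol u,\boldsymbol v)=(\boldsymbol J,\boldsymbol v),\tag{12}$$

$$(K+s^2M_L)(U,V)+s(Y\boldsymbol u,\boldsymbol v)=(\boldsymbol J,\boldsymbol v),\tag{13}$$

*respectively, for all $V\in\mathcal V_D$ with field $\boldsymbol v$. For a Darwin solution,*

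$$W:=\int_{\mathbb R^3}\big(\nu|\boldsymbol B|^2+\varepsilon|\boldsymbol E_L|^2\big)=K(U)+|s|^2M_L(U).\tag{14}$$

*Proof.* We drop the index $n$ and write one exterior harmonic of $\boldsymbol u$ as $r^{-1}f\boldsymbol\Phi+r^{-1}g\boldsymbol\Psi+r^{-2}bS\boldsymbol e_r$. With $\tilde f=g'-\kappa r^{-2}b$,

$$\nabla\times\boldsymbol u=r^{-1}\tilde f\boldsymbol\Phi-r^{-1}f'\boldsymbol\Psi-\kappa r^{-2}fS\boldsymbol e_r,\qquad\nabla\cdot\boldsymbol u=r^{-2}(b'-\kappa g)S.$$

Integration by parts shows that the exterior adds to the weak form on $\Omega$ the term

$$-f'(1)\,\overline{t(V)}+y\,\overline{z(V)},\qquad y=-\tilde f(1).\tag{15}$$

*Maxwell's equations.* Here $f$ and $\tilde f$ are multiples of $rk_\ell(sr)$, and $s^2g=\tilde f'$, $s^2b=\kappa\tilde f$. Thus $-f'(1)=(\ell+s\rho_\ell)t$ and $s^2z=(\ell+s\rho_\ell)y$. Setting $m=\rho_\ell y/s$, the second relation becomes

$$y=s^2q/\ell=(2\ell-1+s\rho_{\ell-1})m.\tag{16}$$

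By (8), the coefficient of $|t|^2$ in $K+s^2M+R_s$ is $\ell+s\rho_\ell$. Testing (12) with the auxiliary variable gives the second equality in (16). Testing with the field then gives (15).

*Darwin model.* The divergence of (2) shows that $\psi$ is harmonic outside $\Omega$. Write its component as $\kappa^{-1}p\,r^{-\ell-1}S$, so that $p=z(\nabla\psi)$. Ampère's law and decay give $f=tr^{-\ell}$ and $\tilde f=-yr^{-\ell}$, where

$$y=s^2p/\ell=:(2\ell-1)m.\tag{17}$$

Let $g_A,b_A$ be the coefficients of $\boldsymbol A$. The exterior gauge condition gives

$$b_A'=\kappa g_A,\qquad b_A''-\kappa^2r^{-2}b_A=-\kappa yr^{-\ell}.$$

The solutions for which $\boldsymbol A$ decays are $b_A=\frac12\kappa m\,r^{2-\ell}+\mathrm{const}\cdot r^{-\ell}$. Hence $b_A'(1)+\ell b_A(1)=\kappa m$. Since $g_A(1)=z-p$, we obtain $b_A(1)=-\kappa(q-p)/\ell$.

The rest of the gauge condition states that

$$\int_\Omega\varepsilon\boldsymbol A\cdot\nabla\bar\chi=\int_\Gamma(\boldsymbol A^{\rm ext}\cdot\boldsymbol e_r)\bar\chi\qquad(\chi\in H^1(\Omega)).$$

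With the above value of $b_A(1)$, this is exactly $\Pi U=(\nabla\psi,0)$. Testing (13) with the auxiliary variable and with the field gives (17) and (15), respectively.

Exterior components of degree zero vanish in both models, which fixes the additive constant in $\psi$. All steps are reversible. For fixed $s$, the normalized radial functions are $O(r^{-\ell})$ on bounded intervals, uniformly in $\ell$, so the exterior series converge in $H_{\rm loc}(\mathrm{curl})$.

Finally, direct integration gives the exterior Darwin energies $\ell|t|^2+(2\ell-1)|m|^2$ and $|s|^2|p|^2/\ell$. This proves (14). ∎

### B. Estimation of the Neglected Term

For a lossless device, put $M_C(U)=M(U)+(C\boldsymbol u,\boldsymbol u)$. Let $\mathcal N=\mathcal V_D\cap\mathrm{Ker}\,K$ be the space of static fields, and let $H$ be its $M_C$-orthogonal complement in $\mathcal V_D$.

**Lemma 4.** *(a) For a lossless device, $K$ is an equivalent inner product on $H$, and $M_C$ is compact with respect to it.*

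*(b) Let $\tau$ be the least constant such that $M_T\le\tau^2K$ on $\mathcal V$. It is independent of $D$ and $Y$, and*

$$\tau\le\frac2\pi\sqrt{\frac{\sup_{\mathbb R^3}\varepsilon}{\inf_{\mathbb R^3}\nu}},\tag{18}$$

*with equality if $\varepsilon=\nu=1$.*

*Proof.* (a) On the ball, there is a linear decomposition [20]

$$\boldsymbol u=\boldsymbol w+\nabla\chi,\qquad\|\boldsymbol w\|_{H^1(\Omega)}\le\mathrm{const}\,\|\nabla\times\boldsymbol u\|_{L^2(\Omega)}.\tag{19}$$

Let $U\in\mathcal V_D$, and let $\chi_0$ be $\chi|_D$ minus its mean on each component. Since $\nabla\chi_0=-\boldsymbol w$, we have $\chi_0\in H^2(D)$. Apply a bounded linear extension to obtain $\chi_1\in H^2(\Omega)$, and put

$$U^\flat=(\boldsymbol w+\nabla\chi_1,m).$$

Then $U-U^\flat\in\mathcal N$, so

$$M_C(U)\le M_C(U^\flat)\qquad(U\in H).\tag{20}$$

The quantity $\|\boldsymbol w+\nabla\chi_1\|_{H^1}^2+\sum\ell|m_n|^2$ is bounded by a device-dependent multiple of $K(U)$. With respect to this norm, $M_C$ is compact, by Rellich's theorem and compactness of the trace into $L^2(\Gamma)$. This proves (a).

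(b) Since $M_T(U)=\min_\chi M(U-(\nabla\chi,0))$, monotonicity reduces (18) to $\varepsilon=\nu=1$. By (a) with $D=\emptyset$ and $C=0$, the number $1/\tau$ is the least $\omega>0$ for which $K-\omega^2M$ has a nontrivial kernel.

For an element of this kernel, $f$ and $\tilde f$ inside the ball are multiples of $\sqrt r\,J_{\ell+1/2}(\omega r)$, where $J$ is the Bessel function. The boundary equation for $f$ is

$$f'(1)+\Big(\ell-\frac{\omega^2}{2\ell-1}\Big)f(1)=0.$$

For the other polarization, the equations give

$$q=\frac{\ell\tilde f(1)}{\omega^2},\qquad m=-\frac{\tilde f(1)}{2\ell-1},\qquad z=-\frac{\tilde f'(1)}{\omega^2}.$$

Thus $z=q+m$ is the same boundary equation for $\tilde f$. The Bessel recurrences reduce it to $J_{\ell-3/2}(\omega)=0$. The least positive root over all $\ell\ge1$ is $\pi/2$, attained at $\ell=1$. ∎

### C. Estimation of the Field Error

Let $\boldsymbol E,\boldsymbol B,U$ denote the Maxwell solution, and let the subscript $\rm d$ mark the Darwin solution with the same source. Put $\|U\|_s^2=K(U)+|s|^2M(U)$.

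**Theorem 1.** *(a) For every passive device and $\mathrm{Re}\,s>0$, both models are uniquely solvable, and*

$$\Big(\int_\Omega\nu|\boldsymbol B-\boldsymbol B_{\rm d}|^2+\varepsilon|\boldsymbol E-\boldsymbol E_{\rm d}|^2\Big)^{1/2}\le(1+\tau^2)\frac{|s|^3}{\mathrm{Re}\,s}\,W^{1/2}.\tag{21}$$

*(b) Let $s=j\omega\ne0$. Suppose that $Y(s)$ is defined and that the form in (13) has inf-sup constant at least $1/Q$ in the norm $\|\cdot\|_s$. Then any solutions of the two models satisfy*

$$\|U-U_{\rm d}\|_s\le Q(1+\tau^2)\,\omega^2\|U\|_s.$$

*Proof.* Denote the forms in (12) and (13) by $\mathcal A$ and $\mathcal A_{\rm d}$. Their difference is $s^2M_T+R_s$.

(a) Let $M_0$ be $M$ without its terms in $t_n$. The coefficient of $|t_n|^2$ in $\mathcal A$ is $\ell+s\rho_\ell$. Passivity and (9) therefore give

$$\mathrm{Re}\,[\bar s\mathcal A(V,V)]\ge(\mathrm{Re}\,s)\,(K+|s|^2M_0)(V).\tag{22}$$

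The same inequality holds for $\mathcal A_{\rm d}$ with $M_L$ in place of $M_0$. Since $M\le M_0+K$ and $M\le M_L+\tau^2K$, the Lax–Milgram lemma gives unique solvability.

By (17), the Darwin solution satisfies $|m_n|\le|s|^2|p_n|/\ell$. From (9), (11), and the Cauchy–Schwarz inequality,

$$|R_s(U_{\rm d},V)|\le|s|^2\Big(\sum_n\ell|t_n|^2+\frac{|s|^2|p_n|^2}{\ell}\Big)^{1/2}K(V)^{1/2}.$$

The sum is at most $W$. Using also Lemma 4(b), we obtain

$$|\mathcal A(U-U_{\rm d},V)|=|(s^2M_T+R_s)(U_{\rm d},V)|\le(1+\tau^2)|s|^2W^{1/2}K(V)^{1/2}.$$

Taking $V=U-U_{\rm d}$ in this inequality and in (22) proves (21).

(b) By (16) and (9), the Maxwell solution satisfies $|m_n|=|s\rho_\ell q_n|/\ell\le|s|^2|q_n|/\ell$. The same estimate, with $q_n$ replacing $p_n$, gives

$$|\mathcal A_{\rm d}(U-U_{\rm d},V)|\le(1+\tau^2)|s|^2\|U\|_s\|V\|_s.$$

The inf-sup condition completes the proof. ∎

For a causal load and fields starting from rest, Plancherel's theorem on the line $\mathrm{Re}\,s=\gamma$ converts (21) into a time-domain estimate. In $L^2(e^{-2\gamma t}dt)$, the error is at most $(1+\tau^2)/\gamma$ times the energy norm of the third time derivative of the Darwin fields, whenever that norm is finite.

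### D. Estimation of the Resonances

Consider a lossless device. The forms $K$, $M_T$, and $R_s$ vanish when either argument lies in $\mathcal N$. Both (12) and (13) are therefore block diagonal on $\mathcal N\oplus H$, with the invertible block $s^2M_C$ on $\mathcal N$.

On $H$ with inner product $K$, let $T$, $T_{\rm d}$, and $R(s)$ represent $M_C$, $M_C-M_T$, and $R_s$. The Maxwell operator is then (3), and the Darwin operator is $I+s^2T_{\rm d}$. By Lemma 4, $T$ is compact and

$$0\le T_{\rm d}\le T\le T_{\rm d}+\tau^2I.\tag{23}$$

The Darwin resonances are thus $\pm j\omega_i$, where $\omega_1^{-2}\ge\omega_2^{-2}\ge\cdots$ are the positive eigenvalues of $T_{\rm d}$. We set $\omega_i=\infty$ if there are fewer than $i$.

Maxwell resonances are counted with their algebraic multiplicity in (3). Eliminating $m$ is a holomorphic equivalence for $|s|<1/2$, so this is also their multiplicity in the usual Dirichlet-to-Neumann formulation [21].

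**Theorem 2.** *There are absolute constants $c_0,c_1>0$ such that the following holds for every lossless device. The Maxwell resonances with $|s|\le2c_0$ form nonreal conjugate pairs. Number those in the upper half-plane as $s_1,s_2,\dots$ by increasing modulus, with multiplicity.*

*Suppose that $\omega_i\le c_0$, or that $s_i$ exists and $|s_i|\le c_0$. Then $s_i$ exists and*

$$-c_1|s_i|\le\frac1{|s_i|^2}-\frac1{\omega_i^2}\le\tau^2+c_1|s_i|,\qquad-c_1|s_i|^4\le\mathrm{Re}\,s_i\le0.\tag{24}$$

*Proof.* The coefficients are real, which gives the conjugation symmetry. We verify (4).

Let $|s|\le2r<1/2$. By (10), the coefficients of $|m_n|^2$ and $|t_n|^2$ in (11) have modulus at most $4r/\ell$ and $32r^3/\ell^3$, respectively. Thus $R(s)=X_r^*\Theta_r(s)X_r$ with a diagonal contraction $\Theta_r(s)$ and

$$X_rU=\big(2(r/\ell)^{1/2}m_n,\ \sqrt{32}\,(r/\ell)^{3/2}t_n\big)_n.$$

The definition of $K$ gives $\|X_r\|^2\le4r$.

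The eigenvectors $e_i$ of $T$ are $K$-orthonormal, and the vectors $\tilde\omega_ie_i$ are $M_C$-orthonormal. Since $|t_n|^2\le K/\ell$ and $|q_n|^2\le\ell M_C$, Bessel's inequality gives

$$\sum_i|t_n(e_i)|^2\le\frac1\ell,\qquad\sum_i\tilde\omega_i^2|q_n(e_i)|^2\le\ell.$$

The equation $K(e_i,V)=\tilde\omega_i^2M_C(e_i,V)$ holds for all $V\in\mathcal V_D$, because both sides vanish on $\mathcal N$. Testing it with a single auxiliary variable gives

$$(2\ell-1)\,m_n(e_i)=-\tilde\omega_i^2q_n(e_i)/\ell.$$

Hence $\sum_{\tilde\omega_i\le4r}|m_n(e_i)|^2\le16r^2/\ell^3$, and

$$\sum_{\tilde\omega_i\le4r}\|X_re_i\|^2\le96r^3\sum_{\ell\ge1}\frac{2\ell+1}{\ell^4}\le336r^3.$$

Lemma 2 therefore applies with $\eta=336$ for every device.

By (23) and the min–max principle,

$$0\le\tilde\omega_i^{-2}-\omega_i^{-2}\le\tau^2.\tag{25}$$

In particular, $\omega_i\le c_0$ implies $\tilde\omega_i\le c_0$. Combining (25) with Lemma 2 proves (24), where $\mathrm{Re}\,s_i\le0$ follows from Theorem 1(a). ∎

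For $\varepsilon=\nu=1$, restore the radius $a$ and put $\lambda_i=2\pi a/|s_i|$ and $\lambda_{{\rm d},i}=2\pi a/\omega_i$. Then (24) becomes

$$-O(a^3/\lambda_i)\le\lambda_i^2-\lambda_{{\rm d},i}^2\le(4a)^2+O(a^3/\lambda_i),$$

with absolute constants. In this case, the Darwin model neither misses a sufficiently low resonance nor creates a spurious one, whatever the shape of the conductors.

### E. Instability of Other Gauges

For $\boldsymbol f\in L^2(\Omega)^3$, define $P_f\in\mathrm{Ker}\,K$ and $A_f\in\mathrm{Ker}\,\Pi$ by

$$K(A_f,V)+M(P_f,V)=(\boldsymbol f,\boldsymbol v)\qquad(V\in\mathcal V).\tag{26}$$

They exist and are unique by Lemma 4(b). Call $\boldsymbol f$ *solenoidal* if it is orthogonal to all gradients. Then $P_f=0$, and $A_f$ belongs to

$$\mathcal S=\mathrm{Ker}\,\Pi\cap\{m=0\}.$$

These $A_f$ are dense in $\mathcal S$. Indeed, an element of $\mathcal S$ that is $K$-orthogonal to all of them has a gradient field, and hence vanishes.

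**Theorem 3.** *Let $D=\emptyset$, and replace the gauge in (2) by $\nabla\cdot(\hat\varepsilon\boldsymbol A)=0$. Suppose that $\hat\varepsilon$ satisfies the same assumptions as $\varepsilon$ and that $\hat\varepsilon/\varepsilon$ is not constant in $\Omega$.*

*For every $\omega>0$, with at most one exception, and every sufficiently small $\gamma>0$, there is a load $Y(s)=sC+\Lambda/s$ for which $\gamma+j\omega$ is a resonance. Here $C$ and $\Lambda$ are real, symmetric, positive semidefinite, and of rank two.*

*Proof.* Let hats mark objects defined with $\hat\varepsilon$. The proof of Lemma 3 gives (13) with $M(\hat\Pi U,V)$ in place of $M_L(U,V)$. Without a load, the solution for the source $\boldsymbol f$ is

$$U_f=s^{-2}P_f+(I-\hat\Pi)A_f.$$

We claim that $\hat\Pi A_{f_1}=(\nabla\chi,0)\ne0$ for some real solenoidal $\boldsymbol f_1$. Otherwise, $\hat\Pi$ vanishes on $\mathcal S$, so $\hat\Pi=\Pi$ on $\{m=0\}$. For compactly supported smooth $\boldsymbol u$, this says that $\hat P_{\hat\varepsilon u}=P_{\varepsilon u}$. By continuity, the same holds for all $\boldsymbol u\in L^2(\Omega)^3$. Taking $\varepsilon\boldsymbol u=\nabla\times\boldsymbol F$ gives

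$$\int_\Omega(\hat\varepsilon/\varepsilon)(\nabla\times\boldsymbol F)\cdot\nabla\xi=0$$

for all compactly supported smooth $\boldsymbol F$ and $\xi$. The field $\nabla\times\boldsymbol F$ can be any constant vector on the support of $\xi$. Thus $\hat\varepsilon/\varepsilon$ is constant, a contradiction.

Put $\boldsymbol f_2=\nabla\chi$ and $Z_{ik}(s)=(\boldsymbol u_{f_k},\boldsymbol f_i)$. By (26),

$$Z_{ik}=s^{-2}M(P_{f_k},P_{f_i})+K(A_{f_k},A_{f_i})-M(\hat\Pi A_{f_k},P_{f_i}).$$

Since $P_{f_1}=0$ and $P_{f_2}\ne0$, only $Z_{22}$ depends on $s$. Also, $Z_{11}>0$ and $Z_{12}-Z_{21}=\|\nabla\chi\|^2>0$. Thus $Z(j\omega)$ is real and nonsymmetric, and it is invertible except for at most one $\omega$.

Let $s=\gamma+j\omega$, and split $-Z(s)^{-1}=Z_++Z_-$ into its symmetric and antisymmetric parts. We have $\mathrm{Im}\,Z_+=O(\gamma)$ and $\mathrm{Im}\,s^2=2\gamma\omega$. Hence $Z_+=\Lambda_1+s^2C_1$, with real symmetric matrices that stay bounded as $\gamma\to0$.

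One of the vectors $v=(1,\pm j)^\top$ satisfies $Z_-v=\beta v$, where $\mathrm{Im}\,\beta$ has a positive limit. Write $\beta=\beta_1+s^2\beta_2$ with real $\beta_1,\beta_2$. Both tend to $+\infty$. For small $\gamma$, the matrices $\Lambda_0=\Lambda_1+\beta_1I$ and $C_0=C_1+\beta_2I$ are therefore positive definite, and

$$(\Lambda_0+s^2C_0)v=-Z(s)^{-1}v.$$

Define $C\boldsymbol u=\sum_{i,k}(C_0)_{ik}(\boldsymbol u,\boldsymbol f_k)\boldsymbol f_i$, and define $\Lambda$ likewise. Then $\sum_k(Z^{-1}v)_kU_{f_k}$ is a nonzero source-free solution. ∎

By Theorem 1(a), neither Maxwell's equations nor the model (2) has a growing mode with this load. Theorem 3 applies, for example, to the gauge $\nabla\cdot\boldsymbol A=0$ when the permittivity varies in $\Omega$.

## V. Analytical Examples

In this section, $\varepsilon=\nu=1$.

### A. Tuned Coil

Let $D=\emptyset$ and $C\boldsymbol u=b(\boldsymbol u,\boldsymbol f)\boldsymbol f$, with $\boldsymbol f\neq0$ real and solenoidal. This is a winding closed through a capacitance $b$. Here $H=\mathrm{Ker}\,\Pi$, and $T_{\rm d}$ has rank one, with eigenvector $A_f$ and eigenvalue $\omega_1^{-2}=bK(A_f)$.

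The operator $T-T_{\rm d}$ is independent of $b$. First-order perturbation of a simple eigenvalue and (5) give

$$\lim_{b\to\infty}\big(|s_1|^{-2}-\omega_1^{-2}\big)=\frac{M(A_f)}{K(A_f)}.$$

The $A_f$ are dense in $\mathcal S$, which contains an extremal field of Lemma 4(b). The supremum of this quotient is therefore $4/\pi^2$. Its infimum is $0$ by compactness. Thus, in vacuum, neither endpoint $0$ nor $\tau^2$ in (24) can be improved within the class of lossless devices. This argument uses a lumped capacitor, and we do not claim sharpness of the endpoints when $C=0$.

As an illustration, replace $(\boldsymbol u,\boldsymbol f)$ by a coefficient $t_n$ of degree one. This gives Wheeler's spherical surface coil [22]. Separation of variables yields

$$3+(b+6/5)s^2-s^3+O(s^4)=0$$

for Maxwell's equations, and $3+bs^2=0$ for the Darwin model. The shift tends to $2/5$, compared with the bound $4/\pi^2\approx0.405$, and $\mathrm{Re}\,s_1\sim-|s_1|^4/6$.

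### B. Conductors on a Grid

We finally determine how many resonances can fall in the range of Theorem 2. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Theorem 4.** *Let $0<h\le1$, $N=h^{-3}$, and $0<\omega\le c_0$. Consider lossless devices with $\varepsilon=\nu=1$ and $C=0$, where $D\subset\{|\boldsymbol x|<1/2\}$ is the interior of a union of cubes from a grid of spacing $h$. There are absolute constants $c_3,c_4>0$ such that:*

*(a) Every such device has at most $c_3(N\omega)^{3/4}$ Maxwell resonances $s_i$ with $|s_i|\le\omega$.*

*(b) Some such device has at least $\lfloor c_4(N\omega)^{3/4}\rfloor$.*

*The same statements hold for the Darwin frequencies $\omega_i\le\omega$.*

*Proof.* (a) We show that

$$\tilde\omega_i^{-2}\lesssim N^2i^{-8/3}+i^{-2/3}.\tag{27}$$

Let $U\in H$ with $K(U)=1$, and take $\boldsymbol w$ and $\chi_0$ as in Lemma 4. Use a partition of unity subordinate to blocks of $2\times2\times2$ cubes. Up to scaling and translation, only finitely many Lipschitz patterns occur in these blocks. Local extension and a fixed cutoff therefore give an extension $\chi_1\in H_0^1(\Omega)$ of $\chi_0$ with

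$$\|\nabla\chi_1\|\lesssim\|\boldsymbol w\|+h^{-1}\|\chi_0\|_{L^2(D)}.$$

Inequality (20) holds for this extension too. Put $d_n=|t_n|^2+|z_n(\boldsymbol w)|^2+|m_n|^2$. The $H^1$ trace theorem gives $\sum\ell d_n\lesssim1$, and

$$M(U)\lesssim\|\boldsymbol w\|^2+h^{-2}\|\chi_0\|^2_{L^2(D)}+\sum_nd_n/\ell.$$

For an integer $k\ge1$, impose the following $O(k)$ linear conditions.

1. Each component of $\boldsymbol w$ is orthogonal to the first $k$ Neumann eigenfunctions of the ball. Then $\|\boldsymbol w\|^2\lesssim k^{-2/3}$.
2. The three coefficients in $d_n$ vanish for $\ell\le\sqrt k$. Then $\sum d_n/\ell\lesssim1/k$.
3. Put $p=\lceil N/k\rceil$. Using a spanning tree, divide each component of $D$ with more than $p$ cubes into face-connected groups of between $p$ and $7p$ cubes. Require $\chi_0$ to have mean zero on each group. On the smaller components, it already has mean zero.

Chaining the Poincaré inequality across adjacent cubes shows that a face-connected group of $O(p)$ cubes has Poincaré constant $O(ph)$. Thus $h^{-1}\|\chi_0\|\lesssim p\|\boldsymbol w\|$, and

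$$M(U)\lesssim(1+N/k)^2k^{-2/3}.$$

With no conditions, the same argument gives $M(U)\lesssim N^2$. The min–max principle now proves (27).

If $|s_i|\le\omega$ or $\omega_i\le\omega$, then $\tilde\omega_i\le2\omega$ by Lemma 2 or (25). Hence (27) gives $i\lesssim(N\omega)^{3/4}+\omega^3\lesssim(N\omega)^{3/4}$.

(b) We build a resonator inside a cube of side $O(kh)$. Reserve an empty ring whose size and thickness are of order $kh$. Wind a wire of grid cubes around it, using $k$ layers of $k$ turns. Attach the ends to two interlocking combs in a box disjoint from the ring. Each comb has $k$ plates of area of order $(kh)^2$, with gaps of width $h$.

Leaving a few cubes between unrelated parts and between bends makes the conductor Lipschitz and simply connected. We arrange the leads so that every loop passing through the wire and closing across one gap links the ring $k^2$ times.

Let $1\le i\le cN$, with $c$ small. We can place $i$ such resonators in disjoint cubes, with $k$ of order $(N/i)^{1/3}$. For each ring, choose a smooth field whose curl is supported in that ring, carries unit flux, and has squared norm $O(1/(kh))$.

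Form a linear combination of these fields with coefficients $a_1,\dots,a_i$. It is a gradient on each component of $D$. Subtracting a gradient therefore gives $U=(\boldsymbol u,0)\in H$ with

$$K(U)\lesssim(kh)^{-1}\sum_\mu|a_\mu|^2.$$

Since $\boldsymbol u$ vanishes in $D$, its integral along almost every segment crossing a gap of the $\mu$th capacitor is $\pm k^2a_\mu$. These gaps have total area of order $k^3h^2$. The Cauchy–Schwarz inequality along the segments gives

$$M(U)\gtrsim k^7h\sum_\mu|a_\mu|^2.$$

By the min–max principle, $\tilde\omega_i^{-2}\gtrsim k^8h^2\gtrsim N^2i^{-8/3}$.

Take $i=\lfloor c_4(N\omega)^{3/4}\rfloor$ with $c_4$ small; there is nothing to prove if $i=0$. Then $i\le cN$ and $\tilde\omega_i\le\omega/2$. Lemma 2 gives $|s_i|\le\omega$, and (25) gives $\omega_i^{-2}\ge4\omega^{-2}-4/\pi^2\ge\omega^{-2}$. ∎

Thus a conductor on such a grid can resonate at an electrical size of order $1/N$, and the number of resonances below a fixed small frequency is unbounded as $N$ grows. Theorem 2 covers all these conductors with the same constants.
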